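# One Euclidean Recurrence Plot Determines a Generic Time Series Whose Attractor Contains a Dense Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrence plot records which sliding windows of a time series lie within one fixed distance of each other, whereas persistent homology uses every distance. We prove that for a large class of signals the single scale loses essentially nothing. Consider an orbit of a diffeomorphism whose closure is compact and contains a dense connected immersed surface with at most countably many periodic points. Examples include generic samplings of dense orbits of quasiperiodic flows, of nontrivial hyperbolic attractors of flows, and of the geometric Lorenz attractor. Take a generic smooth observable, any embedding dimension at least two, and any threshold below the radius of the point cloud. Then the infinite Euclidean recurrence plot determines the lag, the dimension, and the time series up to an affine change of its values. The uniqueness holds among all real sequences embedded in at most the same dimension. A cross-recurrence plot likewise determines two such series, provided every threshold sphere centered on either cloud cuts the other cloud. In particular, one Vietoris–Rips complex of such a cloud determines all of its persistence diagrams. We also prove stability, without a rate, for finite noisy plots. This requires a visiting-frequency assumption on the orbits and a continuity assumption on the recurrence rate of the competing series. Uniqueness fails for the maximum norm, and it can fail for periodic signals.

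**Keywords:** time series, recurrence plots, persistent homology, rigidity

## 1 Introduction

Many methods for comparing time series begin by turning them into point clouds. Given a sequence $f:\{0,1,\dots\}\to\mathbb R$, an integer $M\ge0$ and an integer lag $\tau\ge1$, its sliding windows are

$$\mathrm{SW}_{M,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+M\tau)\big)\in\mathbb R^m,\qquad m=M+1 .$$

Recurrence analysis [8, 18] fixes a threshold $r>0$ and keeps one bit for each pair of windows. The *cross-recurrence matrix* of $f_1$ and $f_2$ is

$$C(f_1,f_2;M,\tau,r)[s,t]=\begin{cases}1&\text{if }\|\mathrm{SW}_{M,\tau}f_1(s)-\mathrm{SW}_{M,\tau}f_2(t)\|\le r,\\0&\text{otherwise,}\end{cases}$$

where the norm is Euclidean. When $f_1=f_2$ it is called the *recurrence plot*. Percent recurrence (%REC) is the proportion of ones in a finite block of $C$, and percent determinism (%DET) counts the ones that lie on diagonal runs.

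Persistent homology instead lets $r$ vary. The lifetime of the longest-lived loop in the Vietoris–Rips filtration gives the periodicity score of Perea and Harer [19]. Krishnamoorthy and Thompson [17] build a measure of similarity from it, the bi-conditional periodicity score, as an alternative to %DET.

A recurrence plot is the adjacency matrix of one complex in that filtration. Comparing the two approaches therefore leads to a question asked by Thiel, Romano and Kurths [25]: how much of a time series survives in its recurrence plot?

## 2 Limitations

The experiments in [17] show that %DET reacts strongly to noise that barely moves the persistence score. The fault could lie in the thresholding itself, or only in the statistic computed from the matrix.

Thresholding certainly loses something. The matrix is unchanged if we replace each $f_i$ by $af_i+c$, with $a\ne0$, and $r$ by $|a|r$. A very large threshold gives a matrix of ones.

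There can also be a much larger loss. Let $\psi:\mathbb R\to\mathbb R$ be strictly increasing with $\psi(u+r)=\psi(u)+r$. Then $|u-v|\le r$ exactly when $|\psi(u)-\psi(v)|\le r$. So $f$ and $\psi\circ f$ have the same plot when $M=0$, and for every $M$ if the maximum norm is used. Section 7.2 gives similar families for periodic signals in the Euclidean norm. A uniqueness theorem must therefore use both the curvature of spheres and the size of the underlying attractor.

## 3 Related Work

Thiel, Romano and Kurths [25] recover the rank order of a scalar series from its unembedded plot. Hirata, Horai and Aihara [10] give an approximate reconstruction by shortest paths, and the resulting metric is shown in [11] to be equivalent to the Euclidean one under mild conditions. Robinson and Thiel [20] prove that, under suitable assumptions, recurrences determine a system up to topological equivalence. These results do not recover the values of the series or the distances between its windows, so they do not determine a persistence diagram. Exact recovery up to sign and mean was characterized by Sipers, Borm and Peeters [22] for the *unthresholded* plot, which lists every distance. Hien [9] relates the persistent homology of that full distance matrix to the topology of the point cloud.

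In geometry, the Beckman–Quarles theorem [5] says that a self-map of $\mathbb R^m$, $m\ge2$, preserving one distance is an isometry. Uniqueness results for ordinal embedding [2, 16] also concern samples that fill an open set. A delay embedding usually fills a set of high codimension. For samples from submanifolds, Huang, Jiradilok and Mossel [12] recover Euclidean distances from a random graph whose edge probability strictly decreases with distance. They use helices to show that a hard threshold is insufficient in general.

Our proof adapts several known ideas. The passage from Baire measurability to continuity follows Járai's approach to functional equations [14]. The algebraic step resembles Webster's argument for maps between real algebraic hypersurfaces [26]. The genericity argument is a dimension count of the kind used in delay embedding theorems [21, 24].

## 4 Contributions and Organization

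Our main result is Theorem 15. It concerns generic smooth observations $f_1,f_2$ of orbits whose closures contain dense surfaces, in the sense of Definition 4. Let $M\ge1$, and suppose that each sphere of radius $r$ centered on the closure of one cloud cuts the other cloud. If arbitrary real sequences $g_1,g_2$ satisfy

$$C(g_1,g_2;M',\tau',r')=C(f_1,f_2;M,\tau,r)\qquad\text{with }M'\le M,$$

then

$$M'=M,\qquad \tau'=\tau,\qquad g_i=\pm\frac{r'}{r}f_i+c,$$

with a common sign and constant. For a single series, the condition on $r$ holds whenever $r$ is less than half the diameter of the cloud. We do not assume that the delay map is injective, or that the $g_i$ come from a dynamical system.

The theorem rests on a Beckman–Quarles theorem for surfaces of arbitrary codimension that contain no continuum lying in an algebraic set of codimension two (Theorem 12). It follows that one Vietoris–Rips complex of such a surface, at a scale below its radius, determines the whole filtration (Corollary 13). Theorem 16 gives a stable version for finite noisy matrices under two further assumptions.

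Section 5 contains definitions and the standard results we use. Section 6 contains the proofs. They show in turn that a competing configuration is continuous, smooth, algebraic, and finally congruent to the original. Section 7 gives examples and counterexamples, and Section 8 discusses what remains open.

## 5 Definitions

Smooth means $C^\infty$, and $m\ge2$ from now on. A set is *residual* if it contains a countable intersection of dense open sets. A *generic* point is any point of a suitable residual set.

### 5.1 Persistent Homology

**Definition 1 (Vietoris–Rips Complex).** For $X\subseteq\mathbb R^m$, the simplices of $\mathcal R_r(X)$ are the finite subsets of $X$ of diameter at most $r$. For bounded $X$, we write $\mathrm{dgm}_k(X)$ for the degree-$k$ persistence diagram of $(\mathcal R_r(X))_{r>0}$.

The bottleneck and Hausdorff distances satisfy [7]

$$d_B(\mathrm{dgm}_k(X),\mathrm{dgm}_k(X'))\le2\,d_H(X,X').\tag{1}$$

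### 5.2 Surfaces, Thresholds and Orbits

A *surface* is a connected, second countable smooth 2-manifold without boundary. It need not be compact. A *continuum* is a compact connected set with more than one point.

**Definition 2 (Transcendental Surface).** A smooth map $F:S\to\mathbb R^m$ from a surface is *transcendental* if it sends no continuum into a real algebraic set of dimension at most $m-2$.

**Definition 3 (Admissible Threshold).** Fix $r>0$. A point $p$ *cuts* $Z\subseteq\mathbb R^m$ if $Z$ has a point at distance less than $r$ from $p$ and a point at distance greater than $r$. It cuts $U\subseteq S$ if it cuts $F(U)$. The threshold $r$ is *admissible* for $(Z_1,Z_2)$ if every point of either set cuts the other set.

For a compact set $Z_1=Z_2=Z$, admissibility means

$$0<r<\operatorname{rad}Z:=\min_{p\in Z}\max_{p'\in Z}\|p-p'\| .$$

**Definition 4 (Surface-Filling Orbit).** Let $T$ be a diffeomorphism of a manifold $\mathcal X$. The orbit $(T^tz)_{t\ge0}$ is *surface-filling* if its closure $\Lambda$ is compact and there is a smooth immersion $\iota:S\to\mathcal X$ of a surface such that $\overline{\iota(S)}=\Lambda$ and $\iota(x)$ is periodic for at most countably many $x$.

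### 5.3 Standard Results

**(F1) Category** [15]. Let $X$ be a manifold and $K$ a compact metric space. A closed subset of $X\times K$ that projects onto $X$ contains the graph of a Borel map. A Borel map from $X$ to $\mathbb R^k$ has a continuous restriction to some residual set. Under a submersion, preimages of residual sets are residual. Moreover, a residual subset of the source is residual in the fiber over a generic point (Kuratowski–Ulam).

**(F2) Smoothing by Radon transforms** [23, Chapter 6]. Let $X,Y\subseteq\mathbb R^2$ be open and let $A\in C^\infty(X\times Y)$ satisfy

$$\det\begin{pmatrix}0&A_y\\A_x&A_{xy}\end{pmatrix}\ne0\tag{2}$$

on $\{A=0\}$. For $\psi\in C_c^\infty(Y)$, the operator

$$\mathcal T_\psi u(x)=\int_{\{A(x,\cdot)=0\}}\psi\,u\,\frac{d\ell}{\|A_y\|}$$

maps $H^s_{\rm loc}(Y)$ to $H^{s+1/2}_{\rm loc}(X)$ for every $s\ge0$.

**(F3) Composition** [3, Section 2.8]. For $s>0$, composition with a smooth function preserves the class of continuous vector-valued functions in $H^s_{\rm loc}$.

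**(F4) Semialgebraic sets** [6]. A semialgebraic set and its Zariski closure have the same dimension. A Nash function is one that is analytic and semialgebraic. On a connected Nash manifold it vanishes either identically or on a set of smaller dimension. Implicit functions defined by polynomial equations are Nash.

**(F5) Separation** [13, Chapter IV]. A closed subset of a surface that contains no continuum has dimension at most zero, and so does not disconnect the surface.

## 6 Theoretical Results

In Sections 6.1–6.4 we fix transcendental maps $F_i:S_i\to\mathbb R^m$, $i=1,2$, and a threshold $r$ admissible for $(F_1(S_1),F_2(S_2))$. We put

$$A(x,y)=\|F_1(x)-F_2(y)\|^2-r^2 .$$

### 6.1 Spheres and Transcendental Surfaces

We first record how spheres meet a transcendental surface.

**Lemma 5 (Cutting by Spheres).** *Let $F:S\to\mathbb R^m$ be transcendental, and let $U\subseteq S$ be nonempty, open and connected.*

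*(a) A continuum mapped into a sphere has Zariski dense image in that sphere.*

*(b) $F$ is an immersion on a dense open set, and $F(U)$ is Zariski dense in $\mathbb R^m$.*

*(c) If $p$ cuts $U$, there is a continuum $L\subseteq U$ such that $p$ cuts every neighborhood of every point of $L$.*

*(d) If $p$ cuts $U$ and $p'\ne p$, then $(\|F-p\|-r)(\|F-p'\|-r)<0$ on a nonempty open subset of $U$.*

*Proof.* (a) Proper algebraic subsets of a sphere have dimension at most $m-2$.

(b) If $dF$ had rank at most one on an open set, the constant rank theorem would make $F$ constant on an arc. This is excluded. Next suppose that a nonzero polynomial with zero set $H$ vanishes on $F(U)$. Choose a coordinate $\ell$ of $\mathbb R^m$ such that $d(\ell\circ F)\ne0$ somewhere in $U$. For an interval of values $c$, the level set $\{\ell\circ F=c\}$ contains an arc in $U$. For all but finitely many $c$, the set $H\cap\{\ell=c\}$ has dimension at most $m-2$, a contradiction.

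(c) Let $U_\pm$ be the subsets of $U$ where $\pm(\|F-p\|-r)>0$. By (b), their closures in $U$ cover $U$. The intersection of these closures therefore disconnects $U$, and it contains a continuum by (F5).

(d) Otherwise the product is nonnegative on $U$. Approaching $L$ from $U_+$ and from $U_-$ gives $\|F-p'\|=r$ on $L$. Then $F(L)$ lies in two distinct spheres, contrary to (a). ∎

Call a zero of $A$ *curved* if (2) holds there. Equivalently, $A_x\ne0$, $A_y\ne0$, and $A_{xy}(\xi,\eta)\ne0$ for nonzero $\xi\in\ker A_x$ and $\eta\in\ker A_y$. The last condition says that the direction of $A_x$ has nonzero derivative as $y$ moves along $\{A(x,\cdot)=0\}$. It says the same with $x$ and $y$ exchanged.

**Lemma 6 (Existence of Curved Points).** *Every nonempty open subset of $S_1$ contains the first coordinate of a curved point. The same holds for $S_2$ and the second coordinate.*

*Proof.* Shrink the open set so that $F_1$ is an immersion on it, and choose $x$ in it. By Lemma 5(c), $A(x,\cdot)$ vanishes on a continuum. For $\xi\ne0$, the quantity

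$$A_x(x,y)\xi=2\langle F_1(x)-F_2(y),\,dF_1(x)\xi\rangle\tag{3}$$

is a nonconstant affine function of $F_2(y)$. By Lemma 5(a), it is nonzero somewhere on that continuum.

Near such a zero of $A$, the projection $\{A=0\}\to S_2$ is a submersion. Move the point slightly so that $F_2$ is an immersion at $y$. The same argument, applied to a short arc of $\{A(\cdot,y)=0\}$, gives a nearby zero where also $A_y\ne0$.

Finally, consider a short arc of $\{A(x,\cdot)=0\}$ through this point. If none of its points were curved, a fixed $\xi\ne0$ would make (3) vanish along it. This again contradicts Lemma 5(a). ∎

A *box* is a nonempty product $X\times Y$ of open subsets of coordinate charts such that

$$\Sigma=\{(x,y)\in X\times Y:A(x,y)=0\}$$

consists of curved points and projects onto both $X$ and $Y$. Both projections are submersions. Their fibers are smooth curves, written $\Sigma_x\subseteq Y$ and $\Sigma^y\subseteq X$. Every curved point lies in arbitrarily small boxes: take a small product neighborhood and replace its factors by the projections of its zero set.

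### 6.2 Automatic Smoothness

A competing configuration has no regularity to begin with. Here we extract regularity from its sign pattern. A function is *smooth at* a point if, for each $s$, it is $C^s$ on some neighborhood of that point. It then has a Taylor series there. For a field of subspaces $P$, let $\Pi_P$ denote the orthogonal projector onto $P$. Continuity of $P$ means continuity of $\Pi_P$.

**Proposition 7 (Automatic Smoothness).** *Let $X\times Y$ be a box. Let $c_1:X\to\mathbb R^k\setminus\{0\}$ and $c_2:Y\to\mathbb R^k\setminus\{0\}$ be Borel maps with*

$$A(x,y)\langle c_1(x),c_2(y)\rangle\ge0 .$$

*Then there are residual sets $X^*\subseteq X$ and $Y^*\subseteq Y$, and continuous fields of subspaces $P,Q$ of $\mathbb R^k$ on open sets containing $X^*,Y^*$ respectively, such that:*

*(a) $c_1\in P$ on $X^*$ and $c_2\in Q$ on $Y^*$;*

*(b) $P(x)\perp Q(y)$ whenever $(x,y)\in\Sigma$ and both are defined;*

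*(c) $\Pi_P$ and $\Pi_Q$ are smooth at every point of $X^*$ and $Y^*$ respectively.*

*Proof.* **Step 1: choosing the fields.** Call a field *tame* if it is defined and continuous on a residual set, and identify fields that agree on a residual set. By (F1), $\mathbb Rc_1$ and $\mathbb Rc_2$ are tame. Let $x$ belong to a residual set on which $c_1$ is continuous, and let $y\in\Sigma_x$. We can approach $x$ within that set from both sides of $\Sigma^y$. Hence $\langle c_1(x),c_2(y)\rangle=0$.

Let $Q$ be any field continuous on a residual set $Y^*$. For the generic $x$ at which $\Sigma_x\cap Y^*$ is residual in $\Sigma_x$, put

$$Q^\circ(x)=\Big(\sum_{y\in\Sigma_x\cap Y^*}Q(y)\Big)^\perp .$$

By continuity, the sum is unchanged if we sum over a dense subset. If $x'\to x$ through such generic points, each $y\in\Sigma_x\cap Y^*$ is a limit of points of $\Sigma_{x'}\cap Y^*$. So the dimension of the sum is lower semicontinuous, and the sum is continuous wherever its dimension is locally constant. Thus $Q^\circ$ is tame. Define $P^\circ$ symmetrically for tame fields on $X$.

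By (F1), each of the inclusions $P\subseteq Q^\circ$ and $Q\subseteq P^\circ$ is equivalent to orthogonality on a residual subset of $\Sigma$. Now set $P=(\mathbb Rc_2)^\circ$ and $Q=P^\circ$. Then $c_1\in P$ and $c_2\in Q$. Also $P\subseteq Q^\circ\subseteq(\mathbb Rc_2)^\circ=P$, so $P=Q^\circ$.

Shrinking the residual sets alternately, countably many times, gives $X^*,Y^*$ with the following properties. Both fields are continuous on them and (a) holds. For every $x\in X^*$, the set $\Sigma_x\cap Y^*$ is residual in $\Sigma_x$ and

$$P(x)^\perp=\sum_{y\in\Sigma_x\cap Y^*}Q(y).\tag{4}$$

The symmetric statements hold for every $y\in Y^*$.

**Step 2: continuous extension.** Fix $x_0\in X^*$. Choose $y_1,\dots,y_l\in\Sigma_{x_0}\cap Y^*$ whose spaces $Q(y_j)$ span $P(x_0)^\perp$. The positive semidefinite matrix $B_0=\sum_j\Pi_Q(y_j)$ has kernel $P(x_0)$. For symmetric $B$ near $B_0$, let $\chi(B)$ be the spectral projector for the eigenvalues near zero. It is smooth in $B$ and has rank $\dim P(x_0)$.

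Take small neighborhoods $V_j$ of $y_j$. Then take a small neighborhood $U$ of $x_0$ such that $\Sigma_x$ meets every $V_j$ for all $x\in U$. By (4) and equality of ranks,

$$\Pi_P(x)=\chi\Big(\sum_j\Pi_Q(y_j')\Big)\qquad\text{for }x\in U\cap X^*,\ y_j'\in\Sigma_x\cap V_j\cap Y^* .$$

This gives the following criterion, valid for every $x\in U$.

> $(\ast)$ If each $\Sigma_x\cap V_j$ contains a point at which $Q|_{Y^*}$ has a limit, then $P|_{X^*}$ has a limit at $x$.

Apply $(\ast)$ with the two sides exchanged. We obtain an open set $Y^\sharp\supseteq Y^*$ such that $Q|_{Y^*}$ has a limit at each $y\in Y^\sharp$ for which $\Sigma^y\cap X^*$ is dense in $\Sigma^y$. We may choose the $V_j$ above inside $Y^\sharp$.

Now fix any $x\in U$, and consider the 2-manifold

$$\{(y,x'):y\in\Sigma_x,\ x'\in\Sigma^y\}.$$

Its projection to $x'$ is a local diffeomorphism except where $A_y(x',y)$ is proportional to $A_y(x,y)$. By curvedness, this happens only at isolated $x'$ for each $y$. So the preimage of $X^*$ is residual in this manifold. By (F1), $\Sigma^y\cap X^*$ is dense in $\Sigma^y$ for generic $y\in\Sigma_x$. Thus $(\ast)$ applies.

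Since $P|_{X^*}$ has a limit at every point of $U$, it extends continuously to $U$. Doing this at every point of $X^*$ and $Y^*$ extends both fields to open sets. Property (b) follows because $\Sigma\cap(X^*\times Y^*)$ is dense in $\Sigma$.

**Step 3: smoothness.** We show by induction on $s=0,\tfrac12,1,\dots$ that $\Pi_P$ and $\Pi_Q$ are in $H^s$ near every point of $X^*$ and $Y^*$. Step 2 gives the case $s=0$.

Assume the claim for $s$, and take $x_0,y_1,\dots,y_l$ as before. Choose $\psi\ge0$, positive at each $y_j$, and compactly supported in an open set where $\Pi_Q$ is continuous and in $H^s_{\rm loc}$. By (F2), $B=\mathcal T_\psi\Pi_Q$ is in $H^{s+1/2}_{\rm loc}$. It is also continuous and positive semidefinite. Its kernel equals $P(x_0)$ at $x_0$ and contains $P(x)$ for nearby $x$. Hence $\Pi_P=\chi(B)$ near $x_0$, where $\chi$ is now the spectral projector associated with $B(x_0)$. By (F3), $\Pi_P$ is in $H^{s+1/2}$ near $x_0$. The argument for $Q$ is symmetric, and Sobolev embedding gives (c). ∎

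### 6.3 From Smoothness to Algebraic Relations

The next lemma, a form of the classical Wronskian criterion, lets us work with Taylor series.

**Lemma 8 (Relations Between Taylor Series).** *Let $\phi$ be a vector-valued function that is smooth at every point of a residual set $Y^*\subseteq Y$. For generic $y_0$, every polynomial relation among the Taylor series of its components at $y_0$ holds on a neighborhood of $y_0$.*

*Proof.* It suffices to treat linear relations, since we can then apply that case to the list of monomials up to each degree.

Let $J_s(y)$ be the span of the derivatives $\partial^\alpha\phi(y)$ with $0\le|\alpha|\le s$, and let $J_\infty=\bigcup_sJ_s$. The dimension of $J_\infty$ is bounded and lower semicontinuous on $Y^*$. So it equals a constant $d$ on $Y^*$ near a generic $y_0$. Choose $s$ with $\dim J_s(y_0)=d$.

On a small disc about $y_0$, the function $\phi$ is $C^{s+1}$ and $\dim J_s\ge d$. By density of $Y^*$, also $\dim J_{s+1}\le d$ there. Thus $J_s$ has a frame whose derivatives lie in $J_s$, so $J_s$ is constant. A covector annihilating $J_\infty(y_0)$ therefore annihilates $\phi$ on the disc. ∎

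Let $R=\mathbb R[[y_1,y_2]]$ and $\mathbb S=\{p\in\mathbb R^m:\|p\|=r\}$. For $u\in R^m$, write $\|u\|^2=\sum_i u_i^2$.

**Lemma 9 (Divisibility Forces Algebraicity).** *Let $u\in R^m$ have zero constant term, linear part of rank two, and components algebraically independent over $\mathbb R$. Put*

$$v_p=\|u\|^2-2\langle p,u\rangle .$$

*Let $\beta_1,\dots,\beta_d\in R$ be linearly independent. Suppose that, for a Zariski dense set of $p\in\mathbb S$, some nonzero real linear combination of the $\beta_j$ is divisible by $v_p$. Then every $u_i$ is algebraic over $K_0=\mathbb R(\beta_2/\beta_1,\dots,\beta_d/\beta_1)$. In particular, $d\ge m+1$.*

*Proof.* Consider the graded ring

$$\mathcal B=\mathbb R[p_0,p]/(r^2p_0^2-\|p\|^2).$$

It is free over $\mathbb R[p]$ with basis $1,p_0$. It is a domain and remains one after any extension of scalars, because $\|p\|^2$ is not a square when $m\ge2$. Put $v=p_0\|u\|^2-2\langle p,u\rangle\in\mathcal B[[y_1,y_2]]$. Its linear part in $y$ is $\ell_1y_1+\ell_2y_2$, where $\ell_1,\ell_2$ are independent linear forms in $p$.

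Over $\mathcal B[1/\ell_1]$, the series $v$ is a unit times $y_1-\gamma(y_2)$, where the coefficients of $\gamma$ have degree zero. So $\sum_j a_j\beta_j$ is divisible by $v$ exactly when

$$\sum_j a_j\beta_j(\gamma(y_2),y_2)=0 .$$

This is a linear system in the $a_j$ whose coefficients are rational functions on $\mathbb S$, regular where $\ell_1\ne0$. By hypothesis, its $d\times d$ minors vanish on a Zariski dense set, and hence identically. Solving it and clearing denominators gives homogeneous $a_j\in\mathcal B$ of a common degree $e$, not all zero, such that

$$w:=\sum_ja_j\beta_j=vq,\qquad q\in\mathcal B[1/\ell_1][[y_1,y_2]].$$

Then $w$ also vanishes when we solve $v=0$ for $y_2$ over $\mathcal B[1/\ell_2]$. So the coefficients of $q$ lie in $\mathcal B[1/\ell_1]\cap\mathcal B[1/\ell_2]$. This intersection is $\mathcal B$, by freeness over $\mathbb R[p]$. The coefficients are homogeneous of degree $e-1$, so they lie in a finite-dimensional space. Consequently $w=vq$ holds in $\mathcal B\otimes_{\mathbb R}K$, where $K$ is the fraction field of $R$. Here $w\ne0$, since the $\beta_j$ are independent.

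Let $w^*$ be the image of $w$ under $p_0\mapsto-p_0$. Then $ww^*/\beta_1^2$ is a nonzero polynomial in $K_0[p]$. In $K[p]$ it is divisible by

$$vv^*=\frac{\|u\|^4}{r^2}\big(\langle p,\zeta\rangle^2-\|p\|^2\big),\qquad\zeta=\frac{2ru}{\|u\|^2}.$$

Any factor of a nonzero polynomial over $K_0$ is proportional to one whose coefficients are algebraic over $K_0$. So for some $\lambda\ne0$, the entries of $\lambda(\zeta\zeta^{T}-I)$ are algebraic over $K_0$. Since $\zeta\zeta^T$ is singular, $-\lambda$ is an eigenvalue of this matrix and is algebraic too. It follows that each $\zeta_i$ is algebraic over $K_0$, and so is each component of $u=2r\zeta/\|\zeta\|^2$. Finally, $m\le\operatorname{trdeg}_{\mathbb R}K_0\le d-1$. ∎

Once the competitor is algebraic, it extends off the surface and an elementary computation applies.

**Lemma 10 (Smooth Maps Preserving One Distance).** *Let $\Psi_1,\Psi_2$ be local diffeomorphisms of $\mathbb R^m$ defined near $p^0$ and $p^0+re^0$ respectively, where $\|e^0\|=1$. Suppose that*

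$$\|\Psi_2(p+re)-\Psi_1(p)\|=r$$

*for all $p$ near $p^0$ and all unit vectors $e$ near $e^0$. Then near these two points, $\Psi_1$ and $\Psi_2$ agree with one isometry of $\mathbb R^m$.*

*Proof.* Write $D=d\Psi_1(p)$ and $J=D^{-T}$. Keep $p+re$ fixed and move $p$ with velocity $\xi\perp e$, so that $\dot e=-\xi/r$. Differentiating the hypothesis shows that $\Psi_2(p+re)-\Psi_1(p)$ is orthogonal to every such $D\xi$. Hence

$$\Psi_2(p+re)=\Psi_1(p)+\sigma r\,\frac{Je}{\|Je\|}\tag{5}$$

with a locally constant sign $\sigma$. Differentiate (5) in the same way and pair the result with $D\xi$, which is orthogonal to $Je$. This gives

$$\|D\xi\|^2\,\|Je\|=\sigma\big(\|\xi\|^2-r\langle(\partial_\xi J)e,D\xi\rangle\big).$$

For fixed $p$, both sides are analytic on the connected manifold $\{(e,\xi):\|e\|=1,\ \xi\perp e\}$. The identity therefore holds on all of it. Adding the identities for $e$ and $-e$ yields $\|D\xi\|^2\|Je\|=\sigma\|\xi\|^2$.

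Thus $\sigma=1$. Taking $e$ and $\xi$ to be right singular vectors of $D$, we see that its singular values satisfy $s_j^2=s_i$ whenever $i\ne j$. They all equal one. So $\Psi_1$ has orthogonal derivative and is locally an isometry $\Phi$. Equation (5) now reads $\Psi_2(p+re)=\Phi(p+re)$. ∎

### 6.4 Rigidity at a Single Scale

A *competitor* is a pair of compact sets $\Gamma_1,\Gamma_2\subseteq\mathbb R^m\times\mathbb R^m$ with the two properties below. One should think of $(p,q)\in\Gamma_i$ as a true point $p$ together with a proposed position $q$.

**(H1)** $(\|p_1-p_2\|-r)(\|q_1-q_2\|-r)\ge0$ for all $(p_i,q_i)\in\Gamma_i$.

**(H2)** Whenever $A(x,y)>0$, there are $(p_i,q_i)\in\Gamma_i$ with $(p_1,p_2)$ arbitrarily close to $(F_1(x),F_2(y))$ and $\|q_1-q_2\|\ne r$.

By (H2), admissibility and compactness, $\Gamma_i$ has a point over every point of $F_i(S_i)$. An open disc $U\subseteq S_i$ is *rigid*, with isometry $\Phi$, if $(F_i(x),\Phi(F_i(x)))\in\Gamma_i$ for all $x\in U$.

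**Proposition 11 (Local Rigidity).** *For any competitor, every nonempty open subset of $S_1$ or $S_2$ contains a rigid disc.*

*Proof.* **Step 1: models of least dimension.** A *$k$-model* over a box is a pair $\mathcal A_1,\mathcal A_2\subseteq\mathbb R^m\times\mathbb R^k$ such that:

- $(\|p_1-p_2\|-r)\langle b_1,b_2\rangle\ge0$ for all $(p_i,b_i)\in\mathcal A_i$;
- for each $(x,y)\in\Sigma$, there are $(p_i,b_i)\in\mathcal A_i$ with $(p_1,p_2)$ arbitrarily close to $(F_1(x),F_2(y))$ and $\langle b_1,b_2\rangle\ne0$.

Every point of $\Sigma$ is a limit of points where $A>0$. So the competitor gives an $(m+2)$-model over every box, through

$$b_1=(\|q_1\|^2-r^2,\,-2q_1,\,1),\qquad b_2=(1,\,q_2,\,\|q_2\|^2).\tag{6}$$

Let $k$ be the least dimension of a model over any box, and consider a $k$-model. For every $x\in X$ and $\varepsilon>0$, the vectors $b_1$ with $\|p_1-F_1(x)\|<\varepsilon$ span $\mathbb R^k$. Otherwise we could keep only these vectors, project each $b_2$ orthogonally onto their span, and shrink the box. That would give a model of smaller dimension.

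Suppose that $c_1,c_2$ are nowhere zero Borel maps on $X,Y$ with $(F_i,c_i)\in\mathcal A_i$. We claim that

$$c_2(E)\text{ spans }\mathbb R^k\text{ whenever }E\text{ is dense in a nonempty open subset of }Y.\tag{7}$$

Indeed, shrink the box so that its second factor lies in that open set, and replace $\mathcal A_2$ by $\{(F_2(y),c_2(y)):y\in E\}$. This is still a model, because a nonzero vector cannot be orthogonal to a spanning set. Projecting each $b_1$ onto the span of $c_2(E)$ and using minimality proves (7).

Such maps $c_i$ can always be arranged. Delete the zero vectors from the model, normalize the others, take closures, and apply (F1).

**Step 2: the least dimension is $m+2$.** Apply Proposition 7 to $c_1,c_2$. Choose $y_0\in Y^*$ generic, so that $F_2$ is an immersion at $y_0$, the set $\Sigma^{y_0}\cap X^*$ is dense in $\Sigma^{y_0}$, and Lemma 8 applies to $(F_2,\Pi_Q)$. Let $u\in R^m$ be the Taylor series of $F_2-F_2(y_0)$ at $y_0$. Its components are algebraically independent, by Lemmas 8 and 5(b).

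For $w\in\mathbb R^k$, let $\widehat w\in R^k$ be the Taylor series of $\Pi_Qw$. If $\widehat w=0$, then $w\perp c_2(y)$ for all $y\in Y^*$ near $y_0$, so $w=0$ by (7). The components of all the $\widehat w$ lie in a finite-dimensional subspace of $R$. For large $n$, no nonzero element of this subspace is divisible by $y_1^n$. Looking at the first nonzero component then shows that

$$\beta(w)=\sum_{j=1}^ky_1^{jn}\,\widehat w_j$$

defines an injective linear map $\mathbb R^k\to R$.

Let $x\in\Sigma^{y_0}\cap X^*$ and $p=F_1(x)-F_2(y_0)$. These points $p$ are Zariski dense in $\mathbb S$ by Lemma 5(a), and $v_p$ is the Taylor series of $A(x,\cdot)$ at $y_0$. The nonzero vector $w=c_1(x)$ lies in $Q(y_0)^\perp$, and $\Pi_Qw$ vanishes on the regular curve $\Sigma_x$ near $y_0$. Thus $v_p$ divides $\beta(w)$. Lemma 9, applied to a basis of $\beta(Q(y_0)^\perp)$, gives

$$k-\dim Q(y_0)\ge m+1 .$$

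Since $k\le m+2$ and $Q(y_0)\ne0$, we conclude that $k=m+2$ and $\dim Q(y_0)=1$.

**Step 3: the competitor is locally algebraic.** We now know that (6) is a model of least dimension over every box. Fix a box, and obtain $c_1,c_2$ from (6) and Borel selections of $\Gamma_1,\Gamma_2$. Step 2 applies to these maps, so $Q$ is a line at generic points. By continuity, on a dense open set we have

$$Q(y)=\mathbb R\,(1,G_2(y),\|G_2(y)\|^2).$$

Here $G_2$ is continuous, is smooth at generic points, and satisfies $(F_2,G_2)\in\Gamma_2$.

Take $y_0$ as in Step 2 and also generic for $(F_2,G_2)$ in Lemma 8. Let $\tilde u$ be the Taylor series of $G_2-G_2(y_0)$. For $x\in\Sigma^{y_0}\cap X^*$, consider the Taylor series of $\langle c_1(x),(1,G_2,\|G_2\|^2)\rangle$. By Step 2 it is nonzero and divisible by $v_p$. Having no constant term, it lies in the span of $\tilde u_1,\dots,\tilde u_m,\|\tilde u\|^2$. Lemma 9 shows that $u$ is algebraic over $\mathbb R(\tilde u)$. Since $u$ has $m$ independent components, both $u$ and $\tilde u$ are transcendence bases of $\mathbb R(u,\tilde u)$.

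Take the minimal polynomials of the components of each basis over the other, and clear denominators. By Lemma 8, these give polynomial identities

$$\pi_j(F_2,G_{2,j})=0,\qquad\pi_j'(G_2,F_{2,j})=0\qquad(1\le j\le m)$$

near $y_0$. The derivatives of these polynomials in their last variables, evaluated along $(F_2,G_2)$, have a product with nonzero Taylor series. That product is therefore nonzero at points arbitrarily close to $y_0$. Near any such point, the implicit function theorem and the continuity of $G_2$ give Nash maps with

$$G_2=\Psi_2\circ F_2,\qquad F_2=\Psi_2'\circ G_2 .$$

By Lemma 5(b) and (F4), $\Psi_2'\circ\Psi_2$ is locally the identity. So $\Psi_2$ is a local diffeomorphism.

Such a representation thus holds locally on a dense open subset of $Y$. By symmetry, locally on a dense open subset of $X$, there is a Nash local diffeomorphism $\Psi_1$ with $(F_1,\Psi_1\circ F_1)\in\Gamma_1$.

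**Step 4: the local isometry.** Choose a point of $\Sigma$ over both dense open sets. By (H1) and continuity, the Nash function

$$\|\Psi_1(p)-\Psi_2(p')\|^2-r^2$$

vanishes at $(F_1(x),F_2(y))$ for all nearby $(x,y)\in\Sigma$. These pairs are Zariski dense in $\{\|p-p'\|=r\}\cong\mathbb S\times\mathbb R^m$. To see this, apply Lemma 5(a) for each fixed $y$, and then Lemma 5(b) as $y$ varies. By (F4), the function vanishes on a neighborhood in that hypersurface. Lemma 10 now gives rigid discs in both $X$ and $Y$. By Lemma 6, either factor of the box can be placed in a prescribed open set. ∎

It remains to join the local isometries.

**Theorem 12 (Rigidity at a Single Scale).** *Let $F_i:S_i\to\mathbb R^m$ be transcendental, let $r$ be admissible for $(F_1(S_1),F_2(S_2))$, and let $(\Gamma_1,\Gamma_2)$ be a competitor. Then there is an isometry $\Phi$ of $\mathbb R^m$ such that $q=\Phi(p)$ whenever $(p,q)\in\Gamma_1$ and $p$ cuts $S_2$, and whenever $(p,q)\in\Gamma_2$ and $p$ cuts $S_1$.*

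*Proof.* Suppose that $(p,q)\in\Gamma_1$ and that $p$ cuts a rigid disc $V\subseteq S_2$ with isometry $\Phi$. By (H1) and Lemma 5(d), applied with $p'=\Phi^{-1}(q)$, we have $q=\Phi(p)$. Cutting $V$ is an open condition on $p$. So if $F_1(x)$ cuts $V$, then $x$ lies in a rigid disc with the same isometry. Both statements also hold with the indices exchanged.

We claim that every $p$ that cuts $S_2$ cuts some rigid disc. Let $L\subseteq S_2$ be the continuum from Lemma 5(c), and choose $y',y''\in L$ with $F_2(y')\ne F_2(y'')$. By admissibility and Lemma 5(d), $A(\cdot,y')A(\cdot,y'')<0$ on a nonempty open subset of $S_1$. By Proposition 11, this subset contains a rigid disc $U$. The sets

$$\{y\in L:A(\cdot,y)\ge0\text{ on }U\}\quad\text{and}\quad\{y\in L:A(\cdot,y)\le0\text{ on }U\}$$

are closed and nonempty, and they are disjoint by Lemma 5(b). They cannot cover the connected set $L$. Hence $F_2(y)$ cuts $U$ for some $y\in L$. This $y$ lies in a rigid disc, and $p$ cuts that disc because $y\in L$. The claim follows, as does its symmetric version.

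By admissibility, $\Gamma_i$ therefore has exactly one point over each point of $F_i(S_i)$, and $S_i$ is covered by rigid discs. Overlapping discs have the same isometry, by Lemma 5(b). Since $S_i$ is connected, it carries a single isometry. The first paragraph shows that the isometries for $S_1$ and $S_2$ coincide, and together with the claim it gives the conclusion. ∎

**Corollary 13 (One Complex Determines the Filtration).** *Let $X\subseteq\mathbb R^m$ be bounded, with $\overline X=\overline{F(S)}$ for a transcendental $F$, and let $0<r<\operatorname{rad}\overline X$. For any $X'\subseteq\mathbb R^m$, every simplicial isomorphism $\mathcal R_r(X)\to\mathcal R_r(X')$ is induced by an isometry of $\mathbb R^m$. If one exists, then $\mathrm{dgm}_k(X)=\mathrm{dgm}_k(X')$ for all $k$.*

*Proof.* The set $X$ is a finite union of sets of diameter at most $r$, so the same is true of $X'$. Thus the closure $\Gamma$ of the graph of the vertex map is compact. The isomorphism preserves both relations $\|\cdot\|\le r$ and $\|\cdot\|>r$, so $(\Gamma,\Gamma)$ satisfies (H1) and (H2). Apply Theorem 12. ∎

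### 6.5 Recovering the Time Series

We next show that generic delay maps are transcendental. The space $C^\infty(\mathcal X)$ carries the topology of uniform convergence of all derivatives on compact sets.

**Proposition 14 (Generic Delay Maps).** *Let $T$ and $\iota:S\to\mathcal X$ be as in Definition 4. There is a residual set $\mathcal G\subseteq C^\infty(\mathcal X)$ such that, for all $h\in\mathcal G$ and all $M,\tau\ge1$, the map*

$$F_h=(h\circ T^{j\tau}\circ\iota)_{j=0}^M:S\to\mathbb R^m$$

*is transcendental.*

*Proof.* It suffices to fix $M$ and $\tau$. Cover the nonperiodic points of $S$ by the interiors of countably many closed coordinate squares $W$ such that $(j,x)\mapsto T^{j\tau}\iota(x)$ is injective on $\{0,\dots,M\}\times W$. A continuum is uncountable, so it meets one of these interiors and has a subcontinuum inside that square. This subcontinuum projects onto an interval in one coordinate direction. It therefore meets infinitely many parallel segments that cross the square at rational coordinates.

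Every real algebraic set is the zero set of one polynomial. Fix a degree $e$, let $n$ be the dimension of the space of polynomials on $\mathbb R^m$ of degree at most $e$, and put $s=n+1$. Let $E\subseteq(\mathbb R^m)^s$ consist of the $s$-tuples contained in a zero set of such a polynomial that has dimension at most $m-2$. The set $E$ is semialgebraic, and

$$\dim\overline E\le n+s(m-2)=ms-s-1 .$$

Fix distinct parallel rational segments $I_1,\dots,I_s$ in one square. The condition that $\prod_iF_h(I_i)$ avoids $\overline E$ is open in $h$. It is also dense. Indeed, the compact sets $T^{j\tau}\iota(I_i)$ are pairwise disjoint. By adding to $h$ small multiples of bump functions that are constant on each of them, we can translate $\prod_iF_h(I_i)$ by any small vector of $\mathbb R^{ms}$. The translations that meet $\overline E$ form a smooth image of $\overline E\times\prod_iI_i$. This product has dimension less than $ms$, so they have measure zero.

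Intersecting these countably many dense open sets proves the proposition. ∎

For the next two theorems, let $(T_i^tz_i)$, $i=1,2$, be surface-filling orbits, which may coincide. Let $h_i$ belong to the corresponding residual sets, and put

$$f_i(t)=h_i(T_i^tz_i),\qquad Z_i=\overline{\{\mathrm{SW}_{M,\tau}f_i(t):t\ge0\}} .$$

Then $Z_i=\overline{F_i(S_i)}$ with $F_i=F_{h_i}$ transcendental. In particular, $Z_i$ is compact and connected.

**Theorem 15 (The Cross-Recurrence Matrix Determines Both Series).** *Let $M,\tau\ge1$, and let $r$ be admissible for $(Z_1,Z_2)$. Let $g_1,g_2$ be any real sequences with*

$$C(g_1,g_2;M',\tau',r')=C(f_1,f_2;M,\tau,r)$$

*for some $M'\le M$, $\tau'\ge1$ and $r'>0$. Then $M'=M$ and $\tau'=\tau$, and there are $\sigma\in\{\pm1\}$ and $c\in\mathbb R$ such that*

$$g_i(t)=\sigma\frac{r'}{r}f_i(t)+c\qquad\text{for all }t\ge0\text{ and }i=1,2.$$

*When $f_1=f_2$, this holds for every $0<r<\operatorname{rad}Z_1$.*

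*Proof.* Rescale the $g_i$ so that $r'=r$, and pad their windows with zeros so that they lie in $\mathbb R^m$. By admissibility and compactness, finitely many open $r$-balls centered at windows of $f_2$ cover $Z_1$. So every window of $g_1$ is within $r$ of one of finitely many windows of $g_2$. Hence the windows of $g_1$ are bounded, and likewise those of $g_2$.

Let $\Gamma_i$ be the closure of $\{(\mathrm{SW}_{M,\tau}f_i(t),\mathrm{SW}_{M',\tau'}g_i(t)):t\ge0\}$. Equality of the matrices gives (H1), and their zero entries give (H2). By Theorem 12, there are an orthogonal matrix $O$ and a vector $b$ with

$$\mathrm{SW}_{M',\tau'}g_i(t)=O\,\mathrm{SW}_{M,\tau}f_i(t)+b\qquad\text{for all }i,t.\tag{8}$$

Since $Z_1$ lies in no hyperplane, there was no padding. Thus $M'=M$.

The constant sequence $1$ and all the shifts of $f_1$ are linearly independent. This follows from Proposition 14, with lag one and arbitrary dimension, and Lemma 5(b). Now compare row $j$ of (8) at time $t$ with row $0$ at time $t+j\tau'$. In terms of the polynomials $o_j(\theta)=\sum_{l=0}^MO_{jl}\theta^{l\tau}$, we obtain

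$$o_j(\theta)=\theta^{j\tau'}o_0(\theta),\qquad b_j=b_0 .$$

Since $o_0\ne0$, the case $j=1$ shows that $\tau$ divides $\tau'$. The case $j=M$ gives $M\tau'+\deg o_0\le M\tau$. Hence $\tau'=\tau$ and $o_0$ is constant. So $O=\sigma I$, as required. ∎

Thus the one matrix, together with the value of $r$, determines the persistence diagrams of both series in every embedding dimension and at every lag.

### 6.6 Stability for Finite and Noisy Matrices

Let $\%\mathrm{REC}_N(g_1,g_2;\rho)$ be the proportion of ones among the entries $0\le s,t<N$ of $C(g_1,g_2;M,\tau,\rho)$.

**Theorem 16 (Stability of the Reconstruction).** *Let $f_1,f_2,M,\tau,r$ be as in Theorem 15. Suppose that each orbit visits every nonempty relatively open subset of its closure with positive lower frequency. Fix a function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0^+$. For every $\varepsilon>0$ there are $\delta>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and that real sequences $g_1,g_2$ satisfy:*

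*(i) $C(g_1,g_2;M,\tau,r)$ and $C(f_1,f_2;M,\tau,r)$ agree at all $s,t<N$ for which*

$$\big|\,\|\mathrm{SW}_{M,\tau}f_1(s)-\mathrm{SW}_{M,\tau}f_2(t)\|-r\,\big|>\delta;$$

*(ii) $\%\mathrm{REC}_N(g_1,g_2;r+\eta)-\%\mathrm{REC}_N(g_1,g_2;r-\eta)\le\omega(\eta)+\delta$ for all $0<\eta<r$.*

*Then there are $\sigma\in\{\pm1\}$ and $c\in\mathbb R$ with $|g_i(t)-\sigma f_i(t)-c|\le\varepsilon$ for all $t<N$ and $i=1,2$.*

*Proof.* Suppose not, and take counterexamples with $N\to\infty$ and $\delta\to0$. Subtract a common constant so that $g_1(0)=0$.

There is $\rho<r$ such that each $Z_i$ is covered by finitely many open $\rho$-balls centered at windows of the other series. The set $Z_i$ is connected, and two such balls that overlap in $Z_i$ contain a common window of $f_i$. By (i), for large $N$, any two windows of $g_1,g_2$ with indices below $N$ are therefore joined by a bounded number of steps of length at most $r$. Their first coordinates are thus uniformly bounded. These include all coordinates of the first window of $g_1$, so all these windows are uniformly bounded.

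Pass to a subsequence along which the $g_i$ converge pointwise and the sets

$$\Gamma_i^N=\{(\mathrm{SW}_{M,\tau}f_i(t),\mathrm{SW}_{M,\tau}g_i(t)):t<N\}$$

converge in Hausdorff distance to compact sets $\Gamma_i$. Condition (i) gives (H1).

Suppose that (H2) fails. Then there are closed balls about some $F_1(x)$ and $F_2(y)$ over which all pairs from $\Gamma_1\times\Gamma_2$ have $\|q_1-q_2\|=r$. Fix $\eta>0$. For large $N$, all pairs from $\Gamma_1^N\times\Gamma_2^N$ over these balls satisfy $|\|q_1-q_2\|-r|<\eta$. By the frequency assumption, they account for at least a fixed proportion $\kappa>0$ of the entries. Condition (ii) gives $\kappa\le\omega(\eta)$ for every $\eta$, which is impossible.

By Theorem 12, both $\Gamma_i$ lie in the graph of one isometry $\Phi$. The pointwise limits of the $g_i$ satisfy (8), so the proof of Theorem 15 shows that $\Phi(p)=\sigma p+(c,\dots,c)$. Hausdorff convergence now gives $\max_{t<N}|g_i(t)-\sigma f_i(t)-c|\to0$, a contradiction. ∎

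Condition (i) holds whenever $g_1,g_2$ reproduce a matrix computed from the $f_i$ with added noise of amplitude at most $\delta/(2\sqrt m)$. Condition (ii) limits the number of near ties at the threshold.

By (1), the conclusion also controls persistence. Embed the first $N$ values of $f_i$ and of $g_i$ in any dimension $d$, with a common lag. The resulting diagrams are within bottleneck distance $2\varepsilon\sqrt d$.

## 7 Examples

### 7.1 Surface-Filling Orbits

Every connected manifold of dimension at least two contains a dense immersed surface, obtained by thickening a dense immersed line into a strip. This gives the following examples.

1. Any orbit of a minimal rotation of a torus of dimension at least two is surface-filling. These orbits produce quasiperiodic signals.
2. Any dense forward orbit of an Anosov diffeomorphism of a closed connected manifold is surface-filling, since there are only countably many periodic points.
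3. Consider a compact transitive attractor of a smooth flow that is the closure of the unstable manifold of a saddle periodic orbit. That manifold is connected and has dimension at least two. For a generic sampling step, a given forward-dense orbit stays dense, and the sampled map has no periodic point on the unstable manifold. The sampled orbit is then surface-filling. This covers nontrivial hyperbolic attractors of flows and the geometric Lorenz attractor [4].

### 7.2 Periodic Signals

A periodic signal traces a curve, and a curve need not be rigid. We show this at the period-matched lag of [17, 19], even when all real times are observed.

**Proposition 17 (Flexibility of Periodic Signals).** *Let $M\ge2$ and $\tau=1/m$. Let $f:\mathbb R\to\mathbb R$ be smooth of period one, and suppose that $x=\mathrm{SW}_{M,\tau}f$ is a smooth embedding of $\mathbb R/\mathbb Z$. For all sufficiently small $r$, there is an infinite-dimensional family of smooth functions $g$ of period one, none of the form $\pm f+c$, that have the same recurrence plot as $f$ at threshold $r$ for all real times.*

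*Proof.* For small $r$, the recurrence set is a band $\phi^{-1}(s)\le t\le\phi(s)$, and $r$ is a regular value of the distance. Here $\phi$ is a circle diffeomorphism that commutes with translation by $1/m$ and satisfies $0<\phi(s)-s<1/m$.

The three distinct points $x(\phi^{-1}s)$, $x(s)$, $x(\phi s)$ cannot be collinear for every $s$, since then the sequence $x(\phi^ks)$ would be unbounded. Choose a short arc $I$ on which they are not collinear, such that $\phi^{\pm1}(I)$ misses every translate $I+j/m$.

For $s\in I$, rotate $x(s)$ about the line through $x(\phi^{\pm1}s)$, toward a smoothly chosen direction normal to the plane of the three points. Such a direction exists because $m\ge3$. Let the angle be any sufficiently $C^1$-small nonzero function in $C_c^\infty(I)$. Repeat the change on the arcs $I+j/m$ by cyclically permuting coordinates.

The new curve $\tilde x$ keeps the cyclic symmetry, so it is the sliding window curve of its first coordinate $g$. It satisfies $\|\tilde x(\phi s)-\tilde x(s)\|=r$ for all $s$. Since it is $C^1$-close to $x$ and $r$ is a regular value, it has the same recurrence set. Finally, $g$ is close to $f$, differs from it, and agrees with it on an interval. So it is not of the form $\pm f+c$. ∎

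For periodic signals, persistence can detect a difference that the plot misses. The following example is of the same kind as the helices in [12]. Take $m\ge7$, $\tau=2\pi/m$, and

$$f_a(t)=\frac{\cos t+a\cos3t}{\sqrt{1+a^2}},\qquad a^2<\tfrac13 .$$

The squared distance between windows at time difference $\theta$ is

$$\frac{m\,\big(1-\cos\theta+a^2(1-\cos3\theta)\big)}{1+a^2}.$$

It increases on $[0,\pi]$ and equals $m$ at $\theta=\pi/2$. So all the $f_a$ have the same plot at $r=\sqrt m$. By [1], the loop is born at scale zero and dies at the scale corresponding to $\theta=2\pi/3$. Its lifetime $\sqrt{3m/(2+2a^2)}$ depends on $a$.

## 8 Discussion and Future Work

For generic observations of surface-filling orbits, the Euclidean cross-recurrence matrix at an admissible threshold retains both time series and all of their persistence diagrams. Under the assumptions of Theorem 16, it retains them stably. In that setting, thresholding does not by itself prevent a stable comparison of time series.

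Several questions remain. Theorem 16 gives neither a rate nor an efficient algorithm, and we do not know whether its condition (ii) is needed. We also do not know whether Theorem 15 holds for $M'>M$. Corollary 13 does require some restriction on the target, because the metric $\sqrt{r\|p-p'\|}$ embeds in Hilbert space and has the same complex at scale $r$. Our genericity argument does not certify a particular observable, such as one coordinate of the Lorenz system. Finally, attractors of Hénon type contain no surface, so the smoothing in Proposition 7 is unavailable for them. It would be interesting to know whether fractal dimension greater than one can replace it.
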